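\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xs}{\mathbb{X}}
\newcommand{\Ys}{\mathbb{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{First-Order Optimal Change Point Detection with FDR Control in Sensor Networks with Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how quickly sensor-specific changes can be detected when the false discovery rate (FDR) must be at most $\alpha$ at every time. The pre- and post-change densities of each sensor, given the past of the whole network, are known. The dependence between simultaneous observations is unrestricted. We show that scoring each sensor by its own likelihood ratio can be slower than necessary by an arbitrarily large factor. We give a procedure that learns the dependence and remains valid under every dependence and reconfiguration rule. All delay results are to first order as $\alpha\to0$. In a network of bounded size that follows a prescribed, piecewise ergodic schedule, the procedure detects every change as early as any valid procedure can, even one designed for the true law. Its rate $J$ is a Kullback--Leibler distance to the couplings with null marginals. In a network of $M$ identical groups of fixed size, with data i.i.d.\ over time and one change in each of $m$ groups, its delay is at most $\log(M/m)/I_*+\log(1/\alpha)/J$, provided $\log\log M$ is negligible. Here $I_*$ is the rate available when the joint law is known. For independent groups this delay is optimal when the first term dominates. It is also optimal when $m=1$, if the least favorable null has no changed sensor or if change points may be stopping times. For $m=1$, the whole gain disappears if each sensor's law is known only given its own past.
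\end{abstract}

\section{Introduction}

Sequential change detection in one data stream has a well-developed optimality theory. At false alarm level $\alpha$, the best delay is $\log(1/\alpha)/I$ to first order, where $I$ is the Kullback--Leibler divergence of the post-change law from the pre-change law \cite{lorden,lai}. When many streams have their own change points, a natural constraint is the false discovery rate (FDR). This problem has been studied under Bayesian models with independent streams \cite{czp,chenli,lu}.

Lee, Chen and Li \cite{lcl} removed both the prior and the independence. Their model specifies only the density of each observation given the past of the network, and it lets sensors enter and leave. Their procedure, SHEREF, applies the e-BH rule \cite{ebh} to normalized Shiryaev--Roberts statistics and controls the FDR at every time. Dandapanthula and Ramdas \cite{dr} developed related procedures for fixed networks. They proved first-order minimax optimality, under their error criterion, for a fixed number of independent Gaussian streams. Neither work determines the best delay for dependent sensors.

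Since the model specifies only marginal laws, one might expect the marginal likelihood ratio to be the best available evidence. It is not. Take two sensors that change from $N(0,1)$ to $N(\mu,1)$, $\mu>0$, let $L(x)=\exp(\mu x-\mu^2/2)$, and put
\begin{equation}\label{e:pair}
e=L(X_1)\,1_{(X_1>\mu/2)}+1_{(X_2\le-\mu/2)} .
\end{equation}
If sensor 1 has not changed, then $\E e\le1$, whatever the dependence and whether or not sensor 2 has changed. If only sensor 1 has changed and the two share the same noise, then $e=\max\{L(X_1),1\}$. The second sensor refunds every loss of the first. For small $\mu$, evidence then accumulates at a rate of order $\mu$ instead of $\mu^2$.

This paper determines how much can be gained in this way. Its contributions are as follows; all delays are to first order as $\alpha\to0$.
\begin{enumerate}
\item \textit{FDR control:} We construct a procedure that learns the dependence from the data. It controls the FDR at every time throughout the model (Theorem~\ref{t:valid}).
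\item \textit{Optimality in networks of bounded size:} For every prescribed, piecewise ergodic schedule of active sets and changes, we find the earliest time at which a valid procedure can detect each sensor. One procedure attains all these times (Theorem~\ref{t:fixed}). The rate is an information number $J\ge I$.
\item \textit{A two-term law for large networks:} Suppose there are $M$ identical groups with data i.i.d.\ over time, and one sensor changes in each of $m$ groups. If $\log\log M$ is negligible, we attain the delay
\[
\frac{\log(M/m)}{I_*}+\frac{\log(1/\alpha)}{J},\qquad\text{whereas SHEREF needs at least}\qquad\frac{\log(M/m)+\log(1/\alpha)}{I}.
\]
Here $I_*\ge J$ is the divergence between the joint laws of a group. For independent groups we prove matching lower bounds in two cases (Theorem~\ref{t:large}). The first is $\log(1/\alpha)=o(\log(M/m))$, where not knowing the dependence costs nothing. The second is $m=1$, provided the least favorable null has no changed sensor or change points may be stopping times.
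\item \textit{The source and size of the gain:} For $m=1$, no procedure beats the rate of SHEREF if a sensor's law is trusted only given its own past (Theorem~\ref{t:own}). In the model of \cite{lcl}, by contrast, $J>I$ for every Gaussian sensor that is correlated with another, given a common shift and a nonsingular correlation matrix. The ratio $J/I$ is unbounded (Theorem~\ref{t:J}).
\end{enumerate}

Several ingredients come from earlier work. The duality between growth-optimal e-values and reverse information projections is developed in \cite{safe,numeraire}, and Lemma~\ref{l:dual} is a version of it for prescribed marginals. Additive e-values are the natural ones under arbitrary dependence \cite{wang,dubey}. Known marginals improve estimation \cite{brw}, and correlated coordinates can serve as hedges in sequential mean testing \cite{multibet}. Minimizing over competing change configurations goes back to \cite{nikiforov}. Chaudhuri and Fellouris \cite{cf} obtain first-order optimal tests for dependent streams, with a finite family of joint laws and no change points. Composite pre-change classes for one stream are treated in \cite{ram}. Our learner is the fixed-share algorithm \cite{hw}, our weights follow the screen-then-test idea \cite{wr}, and our lower bounds use changes of measure as in \cite{lai}. The role of a common filtration for e-processes is studied in \cite{stopped,common}. What is new here is the optimal delay when all couplings are allowed, its split into two rates, and a procedure that attains it.

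Section~\ref{s:setup} gives the model and Section~\ref{s:methods} the procedure. Section~\ref{s:theory} states the main results, Section~\ref{s:ex} evaluates $J$, and Section~\ref{s:conc} concludes. All proofs are in the Appendix.

\section{Problem Setup}\label{s:setup}

\subsection{Change Point Model}
Sensors are indexed by positive integers. At time $t$ an external controller chooses an active set $A_t$, and we observe $X_t=(X_{k,t})_{k\in A_t}$, with entries in a Euclidean space $\Xs$. Let $\F_t$ be generated by the active sets and observations up to time $t$, and let $\F_t^-=\sigma(\F_{t-1},A_t)$.

The state $Y_t$ is a known $\F_t^-$-measurable function of the history, with values in a Polish space $\Ys$. It may be constant, the last observation, or the entire history. Sensor $k$ has known, jointly measurable densities $f_{0,k}(\cdot\mid y)$ and $f_{1,k}(\cdot\mid y)$, positive on the same set. We write $L_k=f_{1,k}/f_{0,k}$.

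\begin{assumption}\label{a:model}
We have $|A_t|\le K$. For $k\in A_t$, the density of $X_{k,t}$ given $\F_t^-$ is $f_{0,k}(\cdot\mid Y_t)$ if $t\le\tau_k$, and $f_{1,k}(\cdot\mid Y_t)$ if $t>\tau_k$.
\end{assumption}

Let $\Pc$ be the class of all laws satisfying Assumption~\ref{a:model} for some deterministic $\tau_k\in\{0,1,\dots,\infty\}$. The dependence among the entries of $X_t$ is arbitrary and may vary with the past. Let $\Pc^+\supset\Pc$ be the class in which each $\tau_k$ may be a stopping time.

This is the model of \cite{lcl}, except that we take the two supports to be equal and do not need their condition of independent sensor addition. The laws in $\Pc$ that we construct for the lower bounds satisfy that condition whenever the true law does.

\subsection{False Discovery Rate and Detection Delay}
A procedure reports an $\F_t$-measurable set $D_{t+1}\subset A_t$. It is \emph{valid} if
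\[
\FDR_t=\E\left[\frac{|\{k\in D_{t+1}:t\le\tau_k\}|}{|D_{t+1}|\vee1}\right]\le\alpha\qquad\text{for all $t$ and all laws in }\Pc .
\]
As in \cite{lcl}, the total average detection delay over a window $(\nu,T]$ is
\[
\mathrm{TADD}=\E\sum_{t=\nu+1}^{T}\sum_{k\in A_t}1_{(\tau_k<t,\ k\notin D_{t+1})}.
\]
Throughout, $b=\log(1/\alpha)$.

\subsection{The Information Number}
Let $A$ be a finite set of sensors and $B\subset A$. Write $f_j^B=f_{1,j}$ for $j\in B$ and $f_j^B=f_{0,j}$ otherwise. A kernel $P(\cdot\mid y)$ on $\Xs^A$ has \emph{status} $B$ if its $j$th marginal has density $f_j^B(\cdot\mid y)$ for all $j$ and $y$.

Suppose the state has law $\pi$ and the true kernel $Q$ has status $C$. Define
\begin{equation}\label{e:J}
J(B)=\inf_{P\text{ of status }B}\int\KL\big(Q(\cdot\mid y)\,\|\,P(\cdot\mid y)\big)\,\pi(dy).
\end{equation}
The infimum is over all couplings of the marginals. We will show that $J(B)$ is the best rate at which the claim ``the changed sensors are exactly $B$'' can be refuted.

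\section{Methods}\label{s:methods}

\subsection{Change-Point Detection Procedure}
Partition the sensors into groups; a single group is allowed. Let $d$ be the smaller of $K$ and the supremum of the group sizes. For a group $G$, let $U_{G,t}=G\cap(A_1\cup\dots\cup A_t)$. The procedure uses $\F_t^-$-measurable weights $\omega_{G,t}\ge0$ with $\sum_G\omega_{G,t}\le1$. For a single group we take $\omega_{G,t}=1$. Set
\[
\eta=\frac1{2+\log(K/\alpha)}.
\]

\emph{Step 1: additive factors.} Fix a refining sequence of finite partitions of $\Ys\times\Xs$ that generates its Borel sets. Let $\Hc$ be the countable set of functions that take positive rational values and are constant on the cells of one of these partitions. For $B\subset A$ and $h=(h_j)_{j\in A}\in\Hc^A$, put
\begin{equation}\label{e:factor}
e^h_{A,B}(y,x)=\frac{\sum_{j\in A}h_j(y,x_j)}{\sum_{j\in A}\int h_j(y,z)f_j^B(z\mid y)\,dz}.
\end{equation}
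The numerator is additive, so this factor has mean one under every kernel of status $B$. Its logarithm is bounded.

\emph{Step 2: learning.} Fix a positive probability mass function $p$ on $\Hc$, and let $p(h)=\prod_jp(h_j)$. For each pair $B\subset A$ keep a probability vector $w_{A,B}$ on $\Hc^A$, initially $p$. If $A_t\cap G=A\ne\emptyset$, then for each $B\subset A$ compute and update
\begin{equation}\label{e:share}
e_{G,t}(B)=\sum_hw_{A,B}(h)\,e^h_{A,B}(Y_t,X_t),\qquad
w_{A,B}(h)\leftarrow\eta\,p(h)+(1-\eta)\,w_{A,B}(h)\frac{e^h_{A,B}(Y_t,X_t)}{e_{G,t}(B)} .
\end{equation}
If $A_t\cap G=\emptyset$, set $e_{G,t}(\emptyset)=1$.

The series is almost surely finite. Indeed, it is at most $\sum_j\sum_hw_{A,B}(h)\,h_j/\int h_jf_j^B$. The $j$th inner sum has mean one under $f_j^B$, and the two densities of sensor $j$ are equivalent.

\emph{Step 3: accumulation.} Start from $S_{G,0}(\emptyset)=0$. For $B\subset U_{G,t}$ and $k\in A_t\cap G$, define
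\begin{align}
S_{G,t}(B)&=e_{G,t}(B\cap A_t)\Big\{\eta\,\omega_{G,t}+(1-\eta)\min_{B'\subset B\cap U_{G,t-1}}S_{G,t-1}(B')\Big\},\label{e:S}\\
E_{k,t}&=\min\{S_{G,t}(B):B\subset U_{G,t}\setminus\{k\}\}.\label{e:E}
\end{align}
Equation \eqref{e:S} is a discounted Shiryaev--Roberts recursion. The minima run through all histories of changes of the other sensors. Thus $E_{k,t}$ is large only if every explanation that leaves sensor $k$ unchanged has been refuted.

\emph{Step 4: e-BH.} Let $R_t$ be the largest $r$ such that at least $r$ active sensors have $E_{k,t}\ge d/(\alpha r)$. Report
\[
D_{t+1}=\{k\in A_t:E_{k,t}\ge d/(\alpha R_t)\},
\]
which has $R_t$ elements. If there is no such $r\ge1$, report $\emptyset$.

We call Steps 1--4 the coupling-robust e-BH (CORE) procedure.

\subsection{Screening Procedure}
In a large network the weights can be used to locate suspicious groups. They only have to be predictable, so the screening needs no model.

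Suppose all groups have size $d$. Let $p'$ be a positive probability mass function on the rational-valued step functions $\phi$ of a refining, generating sequence of finite partitions of $\Xs^d$. For $1\le s<t$, consider the groups that are fully active at times $t-s,\dots,t$. Rank them in decreasing order of $\sum_{i=t-s}^{t-1}\phi((X_{k,i})_{k\in G})$, breaking ties by index. Denote the rank by $\mathrm{rk}_G(t,s,\phi)$, and give the other groups rank $\infty$. The \emph{screening weights} are
\begin{equation}\label{e:omega}
\omega_{G,t}=\frac1{1+\log K}\sum_{s=1}^{t-1}\sum_\phi\frac{p'(\phi)}{s(s+1)\,\mathrm{rk}_G(t,s,\phi)} .
\end{equation}
At most $K$ groups are ranked, so these weights sum to at most one.

\section{Theoretical Results}\label{s:theory}

\begin{theorem}\label{t:valid}
For any groups and any weights as in Section~\ref{s:methods}, CORE satisfies $\FDR_t\le\alpha$ for all $t$ and all laws in $\Pc^+$.
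\end{theorem}
\begin{proof}See Appendix.\end{proof}

We next consider networks of bounded size. Delays are then of order $b$, so we describe the network on that time scale. The history before the window of interest is arbitrary and may be of any length.

\begin{assumption}[Piecewise ergodic schedule]\label{a:sched}
Fix $K$, a finite set $U$ of sensors, and $0=u_0<\dots<u_q$. For each $\alpha$ there are a law in $\Pc$ and a time $\nu=\nu_\alpha\ge0$ with $\tau_j\ge\nu$ for all $j\in U$. Write $t(u)=\nu+\lfloor ub\rfloor$, and call $(t(u_{r-1}),t(u_r)]$ epoch $r$. For each $r$ there are a nonempty $A^r\subset U$, a set $C^r\subset U$, a kernel $Q^r$ of status $C^r\cap A^r$, and a law $\pi^r$, none depending on $\alpha$, such that:
\begin{enumerate}
\item In epoch $r$, $A_t=A^r$, $\{j\in U:\tau_j<t\}=C^r$, and $X_t$ has law $Q^r(\cdot\mid Y_t)$ given $\F_t^-$.
\item For bounded Borel $\psi$ and $u_{r-1}\le u<u'\le u_r$,
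\[
b^{-1}\sum_{t(u)<t\le t(u')}\psi(Y_t)\to(u'-u)\int\psi\,d\pi^r\quad\text{in probability as }\alpha\to0.
\]
\item The moments $\E(\log L_j(X_{j,t}\mid Y_t))^2$, $j\in A_t$, are bounded uniformly over $\alpha$ and the times in the epochs. Also $\int\KL(f_{1,k}\|f_{0,k})\,d\pi^r>0$ for $k\in A^r\cap C^r$.
\end{enumerate}
\end{assumption}

The second condition is automatic when the state is constant, that is, for vectors that are i.i.d.\ within each epoch. A nonconstant state accommodates dependence across time.

Let $J^r$ be \eqref{e:J} for $(Q^r,\pi^r)$, and let $l_r(u)$ be the length of $(u_{r-1},u_r]\cap(0,u]$. Define
\[
\Gamma_k(u)=\min_{B^1\subset\dots\subset B^q\subset U\setminus\{k\}}\ \sum_{r=1}^ql_r(u)\,J^r(B^r\cap A^r).
\]

\begin{theorem}\label{t:fixed}
Under Assumption~\ref{a:sched}, let $\alpha\to0$, $k\in U$ and $u\in(u_{r-1},u_r]$.
\begin{enumerate}
\item If $\Gamma_k(u)<1$, every valid procedure has $\Pb(k\in D_{t+1}\text{ for some }\nu<t\le t(u))\to0$.
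\item If $\Gamma_k(u)>1$ and $k\in A^r$, CORE with a single group has $\Pb(k\in D_{t(u)+1})\to1$.
\item On the window $(\nu,t(u_q)]$, every valid procedure has
\[
\liminf\frac{\mathrm{TADD}}b\ge\sum_{r=1}^q\sum_{k\in A^r\cap C^r}\int_{u_{r-1}}^{u_r}1_{(\Gamma_k(u)<1)}\,du .
\]
For CORE with a single group, $\mathrm{TADD}/b$ converges to the right side.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The lower bounds apply to procedures designed for the true schedule and the true kernels. CORE knows none of these, nor $\nu$. With a single long epoch, the optimal delay for sensor $k$ is $b/\min_{B\not\ni k}J(B)$.

We now let the network grow.

\begin{assumption}[Grouped network]\label{a:group}
There are $M$ groups of $d\ge2$ sensors, all always active, so $K=Md$. The densities do not involve a state, and they depend on a sensor only through its position in its group. A uniformly random set of $m\ge1$ groups is selected, independently of $\F_\nu$. The first sensor of each selected group has change point $\nu$, and no other sensor changes.

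Given the selection, the law is in $\Pc$. After time $\nu$, the vectors of each group are i.i.d.\ with law $Q$ if it is selected and $Q_0$ otherwise. The size $d$ and the laws $Q,Q_0$ are fixed, while $M,m,\nu$ may vary with $\alpha$. Finally, $\E_Q(\log L_j)^2<\infty$ for all $j$, and
\[
I=\KL(f_{1,1}\|f_{0,1})>0,\qquad I_*=\KL(Q\|Q_0)<\infty .
\]
\end{assumption}

Let $J=\min_{B\not\ni1}J(B)$, computed from $Q$. Then $I\le J\le I_*$ by Theorem~\ref{t:J}. Put
\[
a=\log(M/m),\qquad n_*=\frac a{I_*}+\frac bJ,\qquad n_0=\frac{a+b}I .
\]
Let $\beta(n)$ be the expected fraction of the changed sensors that lie in $D_{\nu+n+1}$. We call the groups \emph{independent} if, given the selection and $\F_\nu$, the data after $\nu$ have the product law across groups.

\begin{theorem}\label{t:large}
Under Assumption~\ref{a:group}, fix $\ep\in(0,1)$ and let $\alpha\to0$.
\begin{enumerate}
\item If $\log\log K=o(a+b)$, CORE with the screening weights has $\beta(\lceil(1+\ep)n_*\rceil)\to1$.
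\item Suppose the groups are independent and $a\to\infty$. Every procedure that controls the FDR under these particular laws has $\beta(n)\to0$ for $n\le(1-\ep)a/I_*$.
\item Suppose the groups are independent and $m=1$. Every procedure that controls the FDR on $\Pc^+$ has $\beta(n)\to0$ for $n\le(1-\ep)n_*$. If $J=J(\emptyset)$, validity on $\Pc$ is enough.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

When $b=o(a)$, parts 1 and 2 show that CORE matches a procedure that is told $Q$ and $Q_0$ and need not be valid under any other dependence. In general, the two terms of $n_*$ pay for different tasks. Finding the suspicious groups requires no guarantee and proceeds at rate $I_*$. Certifying them must withstand every coupling and proceeds at rate $J$.

The last result of this section compares these delays with those of \cite{lcl}. In a grouped network, SHEREF applies Step 4, with $K$ in place of $d$, to $t^{-1}\sum_{s\le t}\prod_{i=s}^tL_k(X_{k,i})$. SHEREF-GD first multiplies this statistic by a predictable boosting factor of at least one.

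\begin{theorem}\label{t:own}
Under Assumption~\ref{a:group}, fix $\ep\in(0,1)$ and let $\alpha\to0$.
\begin{enumerate}
\item SHEREF and SHEREF-GD have $\beta(n)\to0$ for $n\le(1-\ep)n_0$. They have $\beta(\lceil(1+\ep)n_0\rceil)\to1$ if $\log(\nu+1)=o(a+b)$.
\item Let $m=1$. Suppose a procedure controls the FDR whenever each sensor's own sequence is i.i.d.\ from its pre-change density, whatever the joint law of the sequences. Then $\beta(n)\to0$ for $n\le(1-\ep)n_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

SHEREF has the property in part 2, by \cite{ebh}. So, for one change and $\log(\nu+1)=o(a+b)$, it is first-order optimal when the past of one sensor may carry information about the future of another. Assumption~\ref{a:model} excludes this possibility, and that is what makes faster detection possible.

\section{Examples}\label{s:ex}

In this section there is no state, $A=\{1,\dots,d\}$, and $Q$ has status $\{1\}$ with $\E_Q(\log L_j)^2<\infty$ for all $j$. The numbers $I$ and $J$ are as above.

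\begin{theorem}\label{t:J}
Let $I^+=\E_Q(\log L_1)^+$.
\begin{enumerate}
\item We have $I\le J\le J(\emptyset)\le I^+\le I+\exp(-1)$. Also $J(\emptyset)\le\KL(Q\|Q_0)$ for every $Q_0$ of status $\emptyset$.
\item We have $J=I$ if and only if the law $Q/L_1$ has status $B$ for some $B\not\ni1$.
\item Let $f_{0,j}=N(0,1)$, $f_{1,j}=N(\mu,1)$ with $\mu>0$, and $Q=N(\mu1_{\{1\}},\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix and $1_B$ denotes an indicator vector.
\begin{enumerate}
\item $J>I$ if and only if $\Sigma_{1j}\ne0$ for some $j\ne1$.
\item As $\mu\to0$, $J(B)/\mu^2\to v^\top\Sigma^{-1}v/2$, where $v=1_{\{1\}}-1_B$.
\item If $d=2$, $\mu$ is fixed and $\Sigma_{12}\to1$, then $J\to I^+$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{example}[Weak signals and a shared factor]
In part 3, let all correlations equal $\rho\in(0,1)$, and let $Q_0=N(0,\Sigma)$. The off-diagonal entries of $\Sigma^{-1}$ are negative. Hence $B=\emptyset$ is the unique minimizer of $v^\top\Sigma^{-1}v$ among sets $B\not\ni1$. For small $\mu$ we therefore have $J=J(\emptyset)$, and Theorem~\ref{t:large}(3) applies with deterministic change points. Moreover,
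\[
\lim_{\mu\to0}\frac JI=\frac{I_*}I=\frac{1+(d-2)\rho}{(1-\rho)\{1+(d-1)\rho\}} .
\]
Thus, for weak signals, both terms of $n_*$ have the rate of the known joint law.
\end{example}

\begin{example}[A strongly correlated pair]
Let $d=2$, $Q_0=N(0,\Sigma)$ and $\Sigma_{12}\to1$. Then $I_*\to\infty$, while
\[
J\to I^+=\mu\,\varphi(\mu/2)+\frac{\mu^2}2\Phi(\mu/2),
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. For small $\mu$, the coefficient of $\log(1/\alpha)$ in the delay falls from $2/\mu^2$ to about $\sqrt{2\pi}/\mu$. By part 1, no number of further sensors can reduce it more. The coefficient of $\log(M/m)$ tends to zero for every $\mu$.
\end{example}

\section{Conclusion}\label{s:conc}

When each sensor's law is known given the past of the network, dependence can be exploited without being modeled. We found the first-order optimal delay for bounded networks with piecewise ergodic schedules, and for large grouped networks in the two regimes of Theorem~\ref{t:large}.

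Several limitations remain. First, the optimality theorems concern active sets that are prescribed during the window of interest, although validity holds for every controller. Second, we do not know the optimal delay when $m>1$ and $a$ and $b$ are both large and comparable. Nor do we know it for $m=1$ under $\Pc$ when $J<J(\emptyset)$. Third, CORE uses countable dictionaries and tracks all subsets of a group. Finite dictionaries preserve validity, but small groups are needed in practice.

The delay results are asymptotic, and we report no simulations. The false discovery proportion of a union is at most the sum of the two proportions. One can therefore run CORE and another valid procedure at level $\alpha/2$ each and report the union, at no first-order cost.

\appendices
\section{Proof of Theoretical Results}

We use the two lemmas of Appendix~\ref{s:lem} and two standard facts. First, if $\Pb'\ge Z\cdot\Pb$ as measures, then for every event $\Omega_0$ and $x>0$,
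\begin{equation}\label{e:cm}
\Pb(\Omega_0)\le x\,\Pb'(\Omega_0)+\Pb(Z<1/x).
\end{equation}
Second, if $\xi_i$ are i.i.d.\ and integrable with mean less than $c$, then uniformly in $n$,
\begin{equation}\label{e:rw}
\xi_1+\dots+\xi_n\le nc+O_P(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:valid}]
Let $B^*_{G,t}=\{j\in U_{G,t}:\tau_j<t\}$, which is $\F_t^-$-measurable, and let $Z_t=\sum_GS_{G,t}(B^*_{G,t})$. The weights in \eqref{e:share} are predictable, so Assumption~\ref{a:model} gives
\[
\E[e_{G,t}(B^*_{G,t}\cap A_t)\mid\F_t^-]=1.
\]
The set $B^*_{G,t-1}$ is a candidate in the minimum in \eqref{e:S}. Hence $\E[Z_t\mid\F_t^-]\le\eta+(1-\eta)Z_{t-1}$, and by induction $\E Z_t\le1$.

If $k\in A_t\cap G$ and $t\le\tau_k$, then $E_{k,t}\le S_{G,t}(B^*_{G,t})$. Each group has at most $d$ active sensors, and $k\in D_{t+1}$ implies $1/R_t\le\alpha E_{k,t}/d$. The false discovery proportion is therefore at most
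\[
\frac\alpha d\sum_{k\in A_t:\,t\le\tau_k}E_{k,t}\le\alpha Z_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Let $\E^r$ denote expectation under $\pi^r\otimes Q^r$. For bounded Borel $\psi(y,x)$, the terms $\psi(Y_t,X_t)-\int\psi(Y_t,x)Q^r(dx\mid Y_t)$ are bounded martingale differences in epoch $r$. Combining this with Assumption~\ref{a:sched}(2) on a finite grid of values of $u$ gives
\begin{equation}\label{e:lln}
\max_{W}\Big|\sum_{t\in W}\{\psi(Y_t,X_t)-\E^r\psi\}\Big|=o_P(b),
\end{equation}
where $W$ runs over the subintervals of epoch $r$. Applying \eqref{e:lln} to truncations of $(\log L_j)^2$ shows that $\E^r(\log L_j)^2<\infty$. So Lemma~\ref{l:dual} applies in each epoch.

\emph{Part 1.} Take a chain $(B^r)$ attaining $\Gamma_k(u)<1$. Lemma~\ref{l:dual} provides kernels $P^r\ge g^rQ^r$ of status $B^r\cap A^r$ such that $\zeta^r=-\log g^r$ satisfies
\[
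\sum_rl_r(u)\,\E^r\zeta^r<c<1,\qquad\zeta^r\le\text{const}+\sum_j|\log L_j| ,
\]
for some $c$.

Define $\Pb'$ to agree with $\Pb$ on $\F_\nu$ and to use the set $A^r$ and the kernel $P^r$ in epoch $r$, with the last epoch continued forever. Then $\Pb'\in\Pc$. Its change points are $t(u_{r-1})$ for $j\in B^r\setminus B^{r-1}$, where $B^0=\emptyset$, and $\infty$ for $j\in U\setminus B^q$. Those outside $U$ are the same as under $\Pb$.

Sensor $k$ never changes under $\Pb'$, so validity gives $\Pb'(k\in D_{t+1})\le K\alpha$ for each $t$. The event $\Omega_0$ in part 1 thus has $\Pb'(\Omega_0)\le Kub\alpha$. On $\F_{t(u)}$ we have $\Pb'\ge\exp(-\sum_t\zeta_t)\cdot\Pb$, where $\zeta_t=\zeta^r(Y_t,X_t)$ in epoch $r$ and the sum is over $\nu<t\le t(u)$.

We claim that $\Pb(\sum_t\zeta_t>cb)\to0$. Let $\zeta^{(N)}$ be $\zeta$ clipped to $[-N,N]$, so that $\zeta\le\zeta^{(N)}+(\zeta^+)^2/N$. For large $N$, \eqref{e:lln} shows that $b^{-1}\sum_t\zeta_t^{(N)}$ converges in probability to a limit below $c$, with a margin that stays bounded away from zero as $N$ grows. By Assumption~\ref{a:sched}(3), the remainder $b^{-1}\sum_t(\zeta_t^+)^2/N$ has mean $O(1/N)$ uniformly in $\alpha$. Markov's inequality and $N\to\infty$ prove the claim. Now \eqref{e:cm} gives
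\[
\Pb(\Omega_0)\le Kub\exp\{-(1-c)b\}+o(1)\to0.
\]

\emph{Part 2.} Apply Lemma~\ref{l:growth} on $(\nu,t(u)]$ with $\omega=1$. The epoch lengths are $l_r(u)b+O(1)$. We have $\Delta=o_P(b)$ by \eqref{e:lln}, $\log(1/\eta)=O(\log b)$ and $\eta b\le1$. Therefore
\[
\log E_{k,t(u)}\ge b\{\Gamma_k(u)-\delta u\}-o_P(b).
\]
For small $\delta$, the right side exceeds $b+\log K$ with probability tending to one. This implies $k\in D_{t(u)+1}$.

\emph{Part 3.} Let $k\in A^r\cap C^r$ and $k\notin B$. By data processing, $J^r(B)\ge\int\KL(f_{1,k}\|f_{0,k})\,d\pi^r>0$. So $\Gamma_k$ is strictly increasing on $[u_{r-1},u_r]$ and equals one at no more than one point there. Also
\[
\frac{\mathrm{TADD}}b=\sum_r\sum_{k\in A^r\cap C^r}\int_{u_{r-1}}^{u_r}\Pb(k\notin D_{t(u)+1})\,du+O(1/b).
\]
The result follows from parts 1 and 2, Fatou's lemma and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:large}]
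Write $c=a+b$, so that $c\to\infty$ and $c/I_*\le n_*\le c/J$.

\emph{Part 1.} Fix the selection and let $n=\lceil(1+\ep)n_*\rceil$. Split $n$ into a screening period $n_1=\lfloor a/I_*+\ep n_*/2\rfloor$ and a confirmation period $n_2=n-n_1\ge b/J+\ep n_*/2$. For a small fixed $\delta>0$ and all large $c$,
\begin{equation}\label{e:split}
n_1(I_*-2\delta)\ge a+\delta c,\qquad n_2(J-\delta)\ge b+\delta c .
\end{equation}
Divergence is the limit of its values on refining, generating partitions \cite{gray}. Hence some $\phi$ in the screening dictionary has
\[
\E_Q\phi-\log\E_{Q_0}\exp(\phi)\ge I_*-\delta.
\]
Call a group \emph{high} if its sum of $\phi$ over $(\nu,\nu+n_1]$ is at least $n_1(\E_Q\phi-\delta)$.

A selected group is high with probability tending to one. By Chernoff's bound and \eqref{e:split}, any other group is high with probability at most $\exp(-a-\delta c)$. By Markov's inequality, more than $m$ unselected groups are high with probability at most $\exp(-\delta c)$. So a given selected group $G$ has rank at most $2m$ with probability tending to one. On that event,
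\[
\log\omega_{G,\nu+n_1+1}\ge\log\frac{p'(\phi)}{2m\,n_1(n_1+1)(1+\log K)}=-\log m-o(c).
\]

Apply Lemma~\ref{l:growth} to $G$ on the single epoch $(\nu+n_1,\nu+n]$. Here $\Delta=o_P(c)$ by the law of large numbers. Also $\log(1/\eta)=o(c)$, and $\eta n_2=O(1)$ because $a\le\log K$. The changed sensor $k$ of $G$ therefore satisfies
\[
\log E_{k,\nu+n}\ge-\log m+b+\delta c-o_P(c).
\]
Thus $E_{k,\nu+n}\ge2d/(\alpha m)$ with probability tending to one, uniformly over the selected groups. By Markov's inequality, at least $m/2$ changed sensors meet this bound with probability tending to one. On that event, Step 4 reports every sensor that meets it.

\emph{Part 2.} Write $D=D_{\nu+n+1}$. If $|D|>2m$, more than half of the detections are false. So $\Pb(|D|>2m)\le2\alpha$. Let $D'=D$ if $|D|\le2m$, and $D'=\emptyset$ otherwise.

Choose one selected group $G$ at random and condition on the other $m-1$. Then $G$ is uniform over the remaining $M-m+1$ groups. Let $\Pb'$ be the law in which the data of $G$ also follow $Q_0$. Under $\Pb'$, the set $D'$ is independent of $G$. So it contains the first sensor of $G$ with probability at most $2m/(M-m+1)\le2/(\exp(a)-1)$.

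The likelihood ratio of $\Pb$ to $\Pb'$ is the product of $dQ/dQ_0$ over the $n$ vectors of $G$. By \eqref{e:rw}, it is at most $\exp\{(1-\ep/2)a\}$ with probability tending to one. Then \eqref{e:cm} gives
\[
\beta(n)\le2\alpha+\frac{2\exp\{(1-\ep/2)a\}}{\exp(a)-1}+o(1)\to0.
\]

\emph{Part 3.} Let $B$ attain $J$, taking $B=\emptyset$ if possible. Put $J'=J(1-\ep/2)/(1-\ep)>J$. By Lemma~\ref{l:dual} there is a law $P\ge gQ$ of status $B$ with $\E_Q[-\log g]<J'$. Let
\[
n_1=\min\{n,\lfloor(1-\ep)a/I_*\rfloor\},\qquad n_2=n-n_1\le(1-\ep)b/J+1.
\]
Let $\Lambda_G$ be the product of $dQ/dQ_0$ over the vectors of $G$ in $(\nu,\nu+n_1]$, and let $\bar\Lambda=M^{-1}\sum_G\Lambda_G$. For the selected group $G^*$, \eqref{e:rw} gives $\log\Lambda_{G^*}\le a+O_P(1)$, where $a=\log M$. Every other $\Lambda_G$ has mean one. Hence $\bar\Lambda=O_P(1)$ under the true law $\Pb$.

Define $\Pb'$ as follows. It agrees with $\Pb$ on $\F_\nu$. For the next $n_1$ steps, all groups follow $Q_0$ independently. Then an index $G^*$ is drawn with probabilities $\Lambda_G/(M\bar\Lambda)$, or arbitrarily if $\bar\Lambda=0$. From then on, $G^*$ follows $P$ and the other groups follow $Q_0$.

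Realize the draw with an independent uniform variable. For each value of that variable, the resulting law is in $\Pc^+$, and it is in $\Pc$ if $B=\emptyset$. Under each such law, at most $d-1$ sensors change, and the first sensor of $G^*$ does not. Let $\Omega_0$ be the event that this sensor lies in $D_{\nu+n+1}$. On $\Omega_0$ the false discovery proportion is at least $1/d$, so $\Pb'(\Omega_0)\le d\alpha$.

Compare the joint laws of $G^*$ and the first $n_1$ steps with the law in which all groups follow $Q_0$. Their densities are $\Lambda_{G^*}/M$ under $\Pb$ and $\Lambda_{G^*}/(M\bar\Lambda)$ under $\Pb'$. Consequently $\Pb'\ge Z\cdot\Pb$ up to time $\nu+n$, where
\[
Z=\bar\Lambda^{-1}\prod_{t=\nu+n_1+1}^{\nu+n}g\big((X_{k,t})_{k\in G^*}\big).
\]
By \eqref{e:rw}, $-\log Z\le n_2J'+O_P(1)\le(1-\ep/2)b+O_P(1)$. Taking $x=\exp\{(1-\ep/4)b\}$ in \eqref{e:cm} gives $\beta(n)\le d\exp(-\ep b/4)+o(1)\to0$.
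\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:own}]
Let $\lambda_G$ be the product of $L_1$ over the observations of the first sensor of $G$ in $(\nu,\nu+n]$. If $G$ is selected and $n\le(1-\ep)n_0$, then \eqref{e:rw} gives
\begin{equation}\label{e:lam}
\log\lambda_G\le(1-\ep/2)(a+b)+O_P(1).
\end{equation}

\emph{Part 1.} Both procedures control the FDR \cite{lcl}, so they report more than $2m$ sensors with probability at most $2\alpha$. Otherwise, a reported sensor has a statistic $\tilde E$, boosted or not, of at least $K/(2\alpha m)\ge1/\alpha$.

The statistic $\tilde E$ depends only on that sensor's data. Under the pre-change law, $\E[\tilde E1_{(\tilde E\ge1/\alpha)}]\le1$. For SHEREF this holds because $\E\tilde E=1$, and for SHEREF-GD it follows from the defining constraint on the boosting factor. So the event $\tilde E\ge K/(2\alpha m)$ has pre-change probability at most $2\alpha m/K\le\exp(-a-b)$. Applying \eqref{e:cm} to that sensor's data, with \eqref{e:lam}, gives $\beta(n)\to0$.

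For $n=\lceil(1+\ep)n_0\rceil$, we have $\tilde E\ge\lambda_G/(\nu+n)\ge2K/(\alpha m)$ with probability tending to one. We conclude as in Theorem~\ref{t:large}(1).

\emph{Part 2.} Let $\Pb^G$ be the law of the data up to time $\nu+n$ when $G$ is selected. Define the measure
\[
\sigma=\frac1{2M}\sum_G\min\{1,M/\lambda_G\}\cdot\Pb^G .
\]
We check that the marginal of $\sigma$ on each sensor's sequence is at most that sensor's pre-change product law. The terms in which the sensor is unchanged contribute at most half of that law. For the first sensor of $G$, the one remaining term is at most $\Pb^G/(2\lambda_G)$, whose marginal is exactly half of that law.

Add to $\sigma$ the normalized product of the marginal deficits, as in \eqref{e:complete} below, and continue independently after time $\nu+n$. This gives a law $\Pb'\ge\sigma$ under which every sensor's sequence is i.i.d.\ from its pre-change density. All detections are false under $\Pb'$, so $\sigma(D_{\nu+n+1}\ne\emptyset)\le\alpha$.

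Since $a=\log M$, \eqref{e:lam} gives $\min\{1,M/\lambda_G\}\ge\exp\{-(1-\ep/2)b-O_P(1)\}$ under $\Pb^G$. Hence $\beta(n)\le2\alpha\exp\{(1-\ep/4)b\}+o(1)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:J}]
\emph{Part 1.} Data processing gives $J\ge I$, and $Q_0$ is a candidate in \eqref{e:J} for $B=\emptyset$. The function $g=\min\{1,1/L_1\}$ is feasible for $B=\emptyset$ in Lemma~\ref{l:dual}, so $J(\emptyset)\le I^+$. Finally, $I^+-I=\int L_1(\log L_1)^-f_{0,1}\le\exp(-1)$.

\emph{Part 2.} Sufficiency follows from $\KL(Q\|Q/L_1)=I$. Conversely, suppose $J(B)=I$ with $1\notin B$, and let $g$ attain the minimum in Lemma~\ref{l:dual}. Then $\E_Q\log(gL_1)=0$, while feasibility gives $\E_Q[gL_1]\le1$. So $gL_1=1$ almost surely. The measure $gQ$ then has mass one, and its marginals are dominated by the $f_j^B$. They must equal them.

\emph{Part 3(a).} The law $Q/L_1$ is Gaussian with covariance $\Sigma$, and coordinate $j\ne1$ has mean $-\mu\Sigma_{1j}$. Since $|\Sigma_{1j}|<1$, this mean lies in $\{0,\mu\}$ only when $\Sigma_{1j}=0$. Apply part 2.

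For (b) and (c) we use the following consequence of Jensen's inequality: if $e>0$ has mean at most one under every law of status $B$, then $J(B)\ge\E_Q\log e$.

\emph{Part 3(b).} The choice $P=N(\mu1_B,\Sigma)$ gives the upper bound. For the lower bound, let $\theta=\Sigma^{-1}v$, let $\psi$ clip its argument to $[-N,N]$, and put
\[
e=1+\mu\sum_j\theta_j\,\psi(X_j-\mu1_{(j\in B)}).
\]
For small $\mu$ this is positive, and by symmetry it has mean one under every law of status $B$. With $\xi\sim N(0,\Sigma)$, a Taylor expansion gives
\[
\mu^{-2}\E_Q\log e\to\theta^\top v\,\Pb(|\xi_1|<N)-\tfrac12\E\Big(\sum_j\theta_j\psi(\xi_j)\Big)^2 .
\]
As $N\to\infty$, the right side tends to $v^\top\Sigma^{-1}v/2$.

\emph{Part 3(c).} Let $e$ be as in \eqref{e:pair}. Under either status $\emptyset$ or $\{2\}$, its mean is at most $\Phi(\mu/2)+\Phi(-\mu/2)=1$. Write $X_1=\mu+\xi$ and $X_2=\rho\xi+\sqrt{1-\rho^2}\,\xi'$ with independent standard normals. As $\rho\to1$, $e\to\max\{L_1,1\}$ almost surely. Fatou's lemma applied to $\log\{(1-\delta)e+\delta\}$ gives $\liminf J\ge I^++\log(1-\delta)$. Let $\delta\to0$ and use part 1.
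\end{proof}

\section{Lemmas to Prove Theorems \ref{t:fixed}, \ref{t:large} and \ref{t:J}}\label{s:lem}

In the first lemma, $(Y,X)$ has law $\pi\otimes Q$, where $Q$ has status $C$ and $\E(\log L_j)^2<\infty$ for all $j\in A$. Fix $B\subset A$ and let $\gamma_j=f_j^B(X_j\mid Y)/f_j^C(X_j\mid Y)$. Call a Borel function $g(y,x)\ge0$ \emph{feasible} if $\E[g\mid Y,X_j]\le\gamma_j$ for every $j$. A feasible $g$ has $\E g\le1$, so $(\log g)^+$ is integrable.

\begin{lemma}\label{l:dual}
We have
\[
J(B)=\min_{g\text{ feasible}}\E[-\log g]=\sup_{h\in\Hc^A}\E\log e^h_{A,B}<\infty .
\]
Moreover, for every $\delta>0$ there are a feasible $g$ and a kernel $P$ of status $B$ such that $P\ge gQ$ for every $y$, $\E[-\log g]\le J(B)+\delta$, and $-\log g\le\mathrm{const}+\sum_j|\log L_j|$.
\end{lemma}

\begin{proof}
\emph{From kernels to functions.} Given $P$ of status $B$, let $g$ be a jointly measurable density of the part of $P$ that is absolutely continuous with respect to $Q$. Then $g$ is feasible, and the integral in \eqref{e:J} equals $\E[-\log g]$.

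\emph{From functions to kernels.} Let $g_0=\min_j\gamma_j$. For every $y$, the marginals of $g_0Q$ are dominated by the $f_j^B$, and $-\log g_0\le\sum_j|\log L_j|$. For a feasible $g$, the marginals of $gQ$ are dominated in this way for $\pi$-almost every $y$. Replace $g$ by $g_0$ at the remaining $y$.

Next replace $g$ by $(1-\kappa)g+\kappa g_0$ for a small $\kappa>0$. This raises $\E[-\log g]$ by at most $-\log(1-\kappa)$ and gives the stated pointwise bound. For each $y$, the deficits $\sigma_j=f_j^B-(gQ)_j$ are nonnegative measures with a common mass $z$. Put
\begin{equation}\label{e:complete}
P=gQ+z^{1-|A|}\bigotimes_{j\in A}\sigma_j ,
\end{equation}
omitting the last term if $z=0$. Then $P$ has status $B$, and $\KL(Q\|P)\le\int-\log g\,dQ$. Letting $\kappa\to0$ shows that $J(B)=\inf_g\E[-\log g]<\infty$. The last assertion of the lemma also follows.

\emph{Weak duality.} Let $c_h(y)$ be the denominator in \eqref{e:factor}, so that $c_h(Y)=\sum_j\E[h_j\gamma_j\mid Y]$. For feasible $g$,
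\[
\E[g\,e^h_{A,B}]\le\sum_j\E[\gamma_jh_j/c_h(Y)]=1.
\]
By Jensen's inequality, $J^\circ:=\sup_h\E\log e^h_{A,B}\le J(B)$.

\emph{Strong duality.} Define
\[
\Psi(h)=\E\log\sum_jh_j+1-\sum_j\E[h_j\gamma_j].
\]
Since $\log c_h\le c_h-1$, we have $\Psi(h)\le J^\circ$ on $\Hc^A$. By continuity, this extends to positive step functions with real values.

Let $h^n$ maximize $\Psi$ over tuples that are constant on the cells of the $n$th partition and at least $1/n$. A maximizer exists: cells of probability zero can be ignored, and $\Psi\to-\infty$ as the value on any other cell grows, because $\gamma_j>0$. Put $g_n=1/\sum_jh_j^n$.

Raising $h_j^n$ on a cell $F$ cannot increase $\Psi$, so
\begin{equation}\label{e:kkt}
\E[g_n1_F(Y,X_j)]\le\E[\gamma_j1_F(Y,X_j)].
\end{equation}
In particular $\E g_n\le1$. Moving all the $h_j^n$ toward the constant $1/n$ cannot increase $\Psi$ either, so
\[
\sum_j\E[(h_j^n-1/n)\gamma_j]\le\E\Big[g_n\sum_j(h_j^n-1/n)\Big]\le1 .
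\]
Therefore
\[
\E[-\log g_n]=\Psi(h^n)-1+\sum_j\E[h_j^n\gamma_j]\le J^\circ+|A|/n.
\]

Every $L^1$-bounded sequence of nonnegative random variables has convex combinations $\tilde g_n\in\mathrm{conv}\{g_n,g_{n+1},\dots\}$ that converge almost surely to a finite limit $g$ \cite[Lemma A1.1]{ds}. The partitions are nested, so Fatou's lemma extends \eqref{e:kkt} to $g$ on every cell of every partition. By the monotone class theorem, $g$ is feasible.

The variables $(\log\tilde g_n)^+$ are uniformly integrable because $\E\tilde g_n\le1$. Fatou's lemma and the convexity of $-\log$ then give
\[
\E[-\log g]\le\liminf_n\E[-\log\tilde g_n]\le J^\circ.
\]
So $J(B)=J^\circ$, and the minimum is attained.
\end{proof}

The second lemma is a pathwise bound for CORE. Fix a group $G$ and a finite $U\subset G$. Suppose $(s,t]$ is split into $q$ consecutive epochs of lengths $n_1,\dots,n_q$, with $A_i\cap G=A^r\subset U$ in epoch $r$. For each $r$, let $J^r$ and $\E^r$ refer to some $\pi^r\otimes Q^r$ satisfying the conditions of Lemma~\ref{l:dual}.

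Given $\delta>0$, use that lemma to choose, for each $r$ and $B\subset A^r$, a tuple $h^{r,B}$ whose factor $e^{r,B}$ has $\E^r\log e^{r,B}\ge J^r(B)-\delta$. Let
\[
\Delta=\max_{r,B,W}\Big|\sum_{i\in W}\{\log e^{r,B}(Y_i,X_i)-\E^r\log e^{r,B}\}\Big| ,
\]
where $W$ runs over the subintervals of epoch $r$.

\begin{lemma}\label{l:growth}
There is a constant $c_0$, depending only on $q$, $|U|$ and the numbers $p(h^{r,B})$, such that for $k\in A_t\cap G$,
\begin{align*}
\log E_{k,t}\ge{}&\log\omega_{G,s+1}+\min_{B^1\subset\dots\subset B^q\subset U\setminus\{k\}}\sum_rn_r\{J^r(B^r\cap A^r)-\delta\}\\
&-c_0\{\Delta+\log(1/\eta)+\eta(t-s)\}.
\end{align*}
\end{lemma}

\begin{proof}
Follow the minimizers in \eqref{e:E} and \eqref{e:S} backward in time. This gives sets $B_{s+1}\subset\dots\subset B_t$, none containing $k$, with
\[
E_{k,t}\ge\eta\,\omega_{G,s+1}(1-\eta)^{t-s}\prod_{i=s+1}^te_{G,i}(B_i\cap A_i).
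\]
The sets $B_i\cap U$ change at most $|U|$ times. So $(s,t]$ splits into at most $q+|U|$ intervals $W$, on each of which the epoch $r$ and the set $B=B_i\cap A^r$ are constant.

Consider the weight of $h^{r,B}$ in \eqref{e:share} during one such interval. It starts at no less than $\eta\,p(h^{r,B})$. At each step it is multiplied by at least $(1-\eta)e^{r,B}/e_{G,i}(B)$, and it never exceeds one. Hence
\[
\sum_{i\in W}\log e_{G,i}(B)\ge\log\{\eta\,p(h^{r,B})\}+|W|\log(1-\eta)+|W|\{J^r(B)-\delta\}-\Delta .
\]
Sum over the intervals, using $\eta\le1/2$ and $\log(1-\eta)\ge-2\eta$.

Finally, in each epoch choose among the visited sets $B_i\cap U$ one that minimizes $J^r(B_i\cap A^r)$, and call it $B^r$. These sets form a chain in $U\setminus\{k\}$. Replacing the visited sets by them can only lower the sum of the $J^r$ terms.
\end{proof}

\end{document}
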